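# A SHORT PROOF OF POSTERIOR CONSISTENCY FOR BAYESIAN QUANTILE REGRESSION BASED ON THE MIS-SPECIFIED ASYMMETRIC LAPLACE DENSITY

Claude

*Autonomous unpublished manuscript*

Sriram, Ramamoorthi and Ghosh proved that the asymmetric Laplace posterior is almost surely consistent for the coefficients of a linear quantile function, even when that likelihood is wrong. Their main theorem assumes independent responses, one bounded non-random covariate, a proper prior charging every neighbourhood of the truth, a non-degeneracy condition on the design and the errors, and a moment condition. We give a short, self-contained proof. It applies the ordinary strong law to six bounded sequences that do not involve the parameter. A single inequality then bounds the likelihood on the whole complement of a neighbourhood. The moment condition is not needed. The argument also covers improper priors of at most exponential growth and, under a joint non-degeneracy condition, several covariates, each either bounded and non-random or i.i.d. and integrable.

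*Key words and phrases.* Asymmetric Laplace density, check loss, mis-specification, posterior consistency, quantile regression.

## 1. Introduction

Quantile regression, introduced by Koenker and Bassett (1978), estimates the $\tau$th conditional quantile of a response, $0<\tau<1$, by minimizing a sum of check losses $\rho_\tau(u)=u(\tau-I_{u\le0})$. We use this loss in the form

$$\rho_\tau(u)=\max_{\tau-1\le w\le\tau}wu. \tag{1.1}$$

The asymmetric Laplace density (ALD) with location $\mu$ and unit scale is

$$f_\mu(y)=\tau(1-\tau)\exp\{-\rho_\tau(y-\mu)\}. \tag{1.2}$$

Yu and Moyeed (2001) proposed (1.2) as a working likelihood for Bayesian quantile regression. Sriram, Ramamoorthi and Ghosh (2011), hereafter SRG, justified the proposal in their Theorem 2.1: under assumptions A.1 to A.5, recalled below, the posterior is consistent whether or not the data follow an ALD. The purpose of this paper is to prove that theorem more simply.

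SRG divide the complement of a neighbourhood into eight regions and cut each region into a compact part and a tail. On the compact parts they prove a uniform strong law and estimate the expected log-likelihood ratio. The tails need a separate argument, which uses the moment assumption A.5. The journal version (Sriram, Ramamoorthi and Ghosh, 2013, corrected in Sriram and Ramamoorthi, 2017) keeps the moment assumption and adds rates. Later treatments of non-identically distributed responses bound fractional moments of the likelihood ratio on small sets, and cover a compact or bounded parameter space by such sets. See Sriram and Ramamoorthi (2014, 2018) and Ramamoorthi, Sriram and Martin (2015).

The shortest earlier route known to us is the convexity method of Hjort and Pollard (1993), of which Miller (2021, Theorem 3) gives a version for generalized posteriors. It has four steps: separate the expected loss from its minimum, apply a law of large numbers at each parameter value, make the convergence uniform on a compact set, and extend the resulting bound along rays. Miller's theorem also assumes that the average loss has a pointwise limit. Assumptions A.1 to A.5 do not supply one, so some adaptation is needed as well.

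We replace these four steps by one choice of the numbers $w$ in (1.1). The choice bounds the observed loss from below, at all parameter values outside a neighbourhood, in terms of two score sums and four counts. None of these six quantities depends on the parameter. There is therefore no expected loss to estimate, no uniform convergence or covering argument, and no tail to treat separately.

The ingredients have a history. Formula (1.1) underlies the linear programming dual of quantile regression (Gutenbrunner and Jurečková, 1992). Splitting the loss into a linear score and a non-negative remainder is standard; see Pollard (1991) and Knight (1998), from whose identity our inequality (2.5) can also be derived. Selecting observations according to the signs of the parameter error is the device of SRG, who follow Amewou-Atisso et al. (2003). Bounding the numerator and denominator of the posterior separately goes back to Schwartz (1965). Our contribution is to combine the splitting with the selection directly on the observed loss, which makes the rest of the earlier proofs unnecessary.

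Section 2.1 contains the complete proof of the theorem, and Section 2.2 treats several covariates. Section 3 gives examples, Section 4 deals with improper priors, and Section 5 concludes.

## 2. Theoretical Results

Let $Y_1,Y_2,\dots$ be independent with true joint law $P$, and let $X_1,X_2,\dots$ be non-random real numbers. Suppose that $\alpha_0+\beta_0X_i$ is a $\tau$th quantile of $Y_i$. With $Z_i=Y_i-\alpha_0-\beta_0X_i$, this means

$$P(Z_i<0)\le\tau\le P(Z_i\le0). \tag{2.1}$$

No density is assumed, and $Z_i$ may have an atom at $0$.

The specified model gives $Y_i$ the density (1.2) with $\mu=\alpha+\beta X_i$. The prior $\Pi$ on $\Theta\subseteq\mathbb R^2$ is regarded as a measure on $\mathbb R^2$. Write

$$t=(t_0,t_1)=(\alpha-\alpha_0,\beta-\beta_0),\qquad \|t\|=|t_0|+|t_1|,\qquad b_i=t_0+t_1X_i,$$

$$L_n(t)=\sum_{i=1}^n\{\rho_\tau(Z_i-b_i)-\rho_\tau(Z_i)\}.$$

After dividing by the likelihood at $(\alpha_0,\beta_0)$, the posterior probability of the complement of a Borel set $U$ is

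$$\Pi(U^c\mid Y_1,\dots,Y_n)=\frac{\int_{U^c}e^{-L_n(t)}\,d\Pi}{\int e^{-L_n(t)}\,d\Pi}=\frac{I_{1n}}{I_{2n}}. \tag{2.2}$$

The only result quoted in Section 2.1 is the strong law of large numbers in the following form: *if $V_1,V_2,\dots$ are independent and uniformly bounded, then $n^{-1}\sum_{i\le n}(V_i-EV_i)\to0$ almost surely.*

### 2.1 Posterior consistency with one non-random covariate

We keep the labels that SRG give their assumptions. The first two handle the denominator.

**(A.1)** There is $M<\infty$ such that $|X_i|\le M$ for all $i$.

**(A.2)** Every neighbourhood of $(\alpha_0,\beta_0)$ has positive prior mass.

We may take $M\ge1$.

**Lemma 2.1.** *Under A.1, $L_n(t)\le nM\|t\|$ for all $n$ and $t$. Hence $I_{2n}\ge e^{-nM\eta}\,\Pi(\|t\|<\eta)$ for every $\eta>0$.*

*Proof.* The function $\rho_\tau$ is 1-Lipschitz and $|b_i|\le M\|t\|$. For the second claim, integrate over $\{\|t\|<\eta\}$ only. □

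For the numerator we need the non-degeneracy assumption. Its four cases are conditions (i) to (iv) of SRG.

**(A.3)** There is $\epsilon>0$ such that, for every $\Delta>0$ and all $r,s\in\{-1,1\}$,

$$\liminf_{n\to\infty}\frac1n\sum_{i=1}^nP(0<sZ_i<\Delta)\,I_{rX_i>\epsilon}>0.$$

Decreasing $\epsilon$ preserves A.3, so we may take $\epsilon\le1$.

**Lemma 2.2.** *Assume A.1 and A.3, and let $\delta>0$. There is a constant $c>0$ such that, almost surely, for all sufficiently large $n$,*

$$L_n(t)\ge cn\|t\|\quad\text{simultaneously for all }t\text{ with }\|t\|\ge\delta.$$

*Proof.* By (2.1), we can choose $q_i\in[0,1]$ so that

$$\psi_i=\tau-I_{Z_i<0}-q_iI_{Z_i=0}$$

has mean zero. Note that $\psi_i\in[\tau-1,\tau]$ and $\psi_iZ_i=\rho_\tau(Z_i)$. Let $J_i^{r,s}$ be the indicator of the event $\{0<sZ_i<\epsilon\delta/2,\ rX_i>\epsilon\}$. By A.1, A.3 and the strong law, there is a constant $c>0$ such that, almost surely, for all large $n$,

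$$\min_{r,s}\sum_{i=1}^nJ_i^{r,s}\ge\frac{4cn}{\epsilon},\qquad\Big|\sum_{i=1}^n\psi_i\Big|\le cn,\qquad\Big|\sum_{i=1}^n\psi_iX_i\Big|\le cn. \tag{2.3}$$

The rest is deterministic. Suppose that (2.3) holds and $\|t\|\ge\delta$. Choose signs $s,r$ with $st_0=|t_0|$ and $srt_1=|t_1|$, and put $J_i=J_i^{r,s}$. Whenever $J_i=1$,

$$s(b_i-Z_i)=|t_0|+|t_1|\,rX_i-sZ_i\ \ge\ \epsilon\|t\|-\frac{\epsilon\delta}2\ \ge\ \frac{\epsilon\|t\|}2. \tag{2.4}$$

The number $w_i=\psi_i-sJ_i$ lies in $[\tau-1,\tau]$. Indeed, if $J_i=1$ then $Z_i$ has sign $s$, so subtracting $s$ moves $\psi_i$ from one endpoint of this interval to the other. Therefore (1.1) gives

$$\rho_\tau(Z_i-b_i)-\rho_\tau(Z_i)\ \ge\ w_i(Z_i-b_i)-\psi_iZ_i\ =\ J_i\,s(b_i-Z_i)-\psi_ib_i. \tag{2.5}$$

Summing over $i$ and using (2.4) and (2.3),

$$L_n(t)\ \ge\ \frac{\epsilon\|t\|}2\sum_{i=1}^nJ_i-t_0\sum_{i=1}^n\psi_i-t_1\sum_{i=1}^n\psi_iX_i\ \ge\ 2cn\|t\|-cn\|t\|.\qquad\square$$

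SRG make two further assumptions.

**(A.4)** The prior $\Pi$ is proper.

**(A.5)** $\sum_{i\ge1}i^{-2}EZ_i^2<\infty$ and $\limsup_n n^{-1}\sum_{i\le n}E|Z_i|<\infty$.

Under A.4 the posterior is well defined, because the density (1.2) is positive and bounded. We do not use A.5, so the following statement contains Theorem 2.1 of SRG.

**Theorem 2.1.** *Let $Y_1,Y_2,\dots$ be independent, with $\tau$th quantiles $\alpha_0+\beta_0X_i$ for non-random real $X_i$. Let the specified model be the unit-scale ALD with location $\alpha+\beta X_i$. For $\Delta_1,\Delta_2>0$, put*

$$U=\{(\alpha,\beta):|\alpha-\alpha_0|<\Delta_1,\ |\beta-\beta_0|<\Delta_2\}.$$

*Under A.1 to A.4 there are constants $C,\gamma>0$ such that, almost surely,*

$$\Pi(U^c\mid Y_1,\dots,Y_n)\le Ce^{-\gamma n}\quad\text{for all sufficiently large }n. \tag{2.6}$$

*In particular, $\Pi(U^c\mid Y_1,\dots,Y_n)\to0$ a.s. $[P]$.*

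*Proof.* On $U^c$ we have $\|t\|\ge\delta:=\min(\Delta_1,\Delta_2)$. By Lemma 2.2 and A.4, almost surely $I_{1n}\le e^{-c\delta n}$ for all large $n$. Lemma 2.1 with $\eta=c\delta/(2M)$ then gives

$$\frac{I_{1n}}{I_{2n}}\le\frac{e^{-c\delta n/2}}{\Pi(\|t\|<\eta)},$$

and $\Pi(\|t\|<\eta)>0$ by A.2. □

### 2.2 Generalization to several covariates

Now let the pairs $(Y_i,X_i)$ be independent, with $X_i\in\mathbb R^p$ possibly random. Put $Z_i=Y_i-\alpha_0-X_i^T\beta_0$, and assume that (2.1) holds conditionally on $X_i$. Write $x_i=(1,X_i^T)^T$, with coordinates $x_{i0},\dots,x_{ip}$. For $t=(\alpha-\alpha_0,\beta-\beta_0)\in\mathbb R^{p+1}$, put $\|t\|=\sum_j|t_j|$ and $b_i=x_i^Tt$. Formula (2.2) is unchanged. Following SRG, we replace A.1 by:

**(A\*.1)** For each $j$, the sequence $(X_{ij})_{i\ge1}$ is either non-random and bounded, or i.i.d. and integrable.

The replacement of A.3 needs care. Condition A\*.3 in Section 2.2 of SRG imposes A.3 on each covariate separately, and this is not sufficient. Take $p=2$, $\tau=1/2$ and $X_{i1}=X_{i2}=(-1)^i$, with standard normal errors and independent standard normal priors on the three coefficients. Their conditions A\*.1 to A\*.5 all hold. However, the likelihood depends only on $(\alpha,\beta_1+\beta_2)$, which is independent of $\beta_1-\beta_2$ under the prior. The posterior of $\beta_1-\beta_2$ is thus $N(0,2)$ for every $n$.

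The journal version excludes such designs by a condition on orthants (restated as Assumption 3 in Sriram, 2015). We use the following joint condition.

**(B)** There are $\epsilon>0$ and finitely many Borel sets $D_1,\dots,D_m\subseteq\mathbb R^{p+1}$ such that:

(i) for every $t\in\mathbb R^{p+1}$ there is a $k$ with $v^Tt\ge\epsilon\|t\|$ for all $v\in D_k$;

(ii) for every $k$ and every $\Delta>0$,

$$\liminf_{n\to\infty}\frac1n\sum_{i=1}^nP\big(0<|Z_i|<\Delta,\ \operatorname{sgn}(Z_i)\,x_i\in D_k\big)>0.$$

For $p=1$, assumption A.3 gives B with the four sets $\{s(1,x):rx>\epsilon\}$.

**Proposition 2.1.** *In this setting, assume A\*.1, A.2, B and A.4. For every open neighbourhood $U$ of $(\alpha_0,\beta_0)$, there are $C,\gamma>0$ such that the posterior given $(Y_i,X_i)_{i\le n}$ satisfies (2.6) almost surely.*

*Proof.* We have $L_n(t)\le\|t\|\max_j\sum_{i\le n}|x_{ij}|$. By A\*.1 and the strong law for i.i.d. integrable variables, there is a constant $M$ for which the bounds of Lemma 2.1 hold almost surely for all large $n$.

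Choose $q_i\in[0,1]$ as a measurable function of $X_i$ so that $E[\psi_i\mid X_i]=0$. Then $n^{-1}\sum_{i\le n}\psi_ix_{ij}\to0$ almost surely for each $j$. For a bounded coordinate this follows as before. For an i.i.d. coordinate and an integer $K$, the variables $\psi_ix_{ij}I_{|x_{ij}|\le K}$ are independent, bounded and centred. Hence

$$\limsup_n\Big|\frac1n\sum_{i=1}^n\psi_ix_{ij}\Big|\le E\big[|x_{1j}|I_{|x_{1j}|>K}\big]\quad\text{a.s.},$$

and the right side tends to $0$ as $K\to\infty$.

Given $\delta>0$, let $J_i^k$ be the indicator of the event in B(ii) with $\Delta=\epsilon\delta/2$. The strong law gives (2.3) for the $m$ counts and the $p+1$ score sums. For $\|t\|\ge\delta$, choose $k$ by B(i) and put $J_i=J_i^k$. When $J_i=1$, we have $\operatorname{sgn}(Z_i)(b_i-Z_i)\ge\epsilon\|t\|/2$. Inequality (2.5) holds with $\operatorname{sgn}(Z_i)$ in place of $s$, and summing it gives the conclusion of Lemma 2.2.

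Finally, choose $\delta$ with $\{\|t\|<\delta\}\subseteq U$ and take the ratio as in Theorem 2.1. □

## 3. Examples

In both examples the prior is assumed to satisfy A.2 and A.4. Neither example requires any moment of the errors.

### 3.1 Example 1: Location and scale models

Let $Y_i=\alpha_0+\beta_0X_i+\sigma_ie_i$, with non-random scales $0<\sigma_i\le\bar\sigma<\infty$. Suppose that the $e_i$ are i.i.d. with $\tau$th quantile $0$, and that $P(0<se_1<\Delta)>0$ for $s=\pm1$ and all $\Delta>0$. Let the $X_i$ be non-random and bounded. Assume that, for some $\epsilon>0$, both $\{i:X_i>\epsilon\}$ and $\{i:X_i<-\epsilon\}$ have positive lower density. Since

$$P(0<sZ_i<\Delta)\ge P(0<se_1<\Delta/\bar\sigma)>0,$$

A.3 holds and Theorem 2.1 applies. This includes Cauchy errors shifted to have $\tau$th quantile $0$, for which A.5 fails.

### 3.2 Example 2: Random designs

Let $(Y_i,X_i)$ be i.i.d. with conditional $\tau$th quantile $\alpha_0+X_i^T\beta_0$. Suppose that $X_1$ is integrable and is not concentrated on an affine hyperplane of $\mathbb R^p$. Suppose also that $P(0<sZ_1<\Delta\mid X_1)>0$ almost surely, for $s=\pm1$ and all $\Delta>0$.

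The support of $x_1$ contains a basis $v_0,\dots,v_p$ of $\mathbb R^{p+1}$. By equivalence of norms, there is $\epsilon>0$ with $\max_k|v_k^Tt|\ge2\epsilon\|t\|$ for all $t$. The open cubes of half-side $\epsilon$ centred at the points $\pm v_k$ then satisfy B(i). They satisfy B(ii) because $x_1$ falls in the cube around each $v_k$ with positive probability, and small residuals of either sign have positive conditional probability. So Proposition 2.1 applies.

## 4. Extension to improper priors

SRG treat an improper prior by using the posterior after one observation as a new prior. The linear growth in Lemma 2.2 permits a direct argument, similar to the domination argument of Hjort and Pollard (1993, Theorem 4.2). We return to the setting of Section 2.1.

**Proposition 4.1.** *Assume A.1 to A.3, and suppose that the possibly infinite measure $\Pi$ satisfies*

$$\int e^{-a\|t\|}\,d\Pi<\infty\quad\text{for some }a>0. \tag{4.1}$$

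*Then, almost surely, the posterior is proper for all large $n$, and the conclusion of Theorem 2.1 holds. Condition (4.1) holds for the flat prior. It also holds whenever the posterior is proper for at least one sample size and one set of responses.*

*Proof.* Let $\delta$ and $c$ be as in the proof of Theorem 2.1. By Lemma 2.2, almost surely, for all large $n\ge a/c$,

$$I_{1n}\le\int_{\|t\|\ge\delta}e^{-L_n(t)}\,d\Pi\le e^{-c\delta n}\,e^{a\delta}\int e^{-a\|t\|}\,d\Pi.$$

The set $\{\|t\|<\delta\}$ has finite prior mass by (4.1), and $e^{-L_n}$ is bounded on it. Hence $I_{2n}<\infty$. Lemma 2.1 did not use A.4, so (2.6) follows as before, with a different constant $C$.

Lebesgue measure satisfies (4.1). If $I_{2m}<\infty$ for some $m\ge1$ and some responses, then Lemma 2.1 gives $\int e^{-mM\|t\|}\,d\Pi\le I_{2m}<\infty$, which is (4.1). □

## 5. Conclusion

Under A.1 to A.4, consistency of the ALD posterior rests on two facts about the sample. The quantile property makes the score sums $o(n)$. Assumption A.3 ensures that any line whose coefficients lie outside a fixed neighbourhood of the truth has crossed a positive fraction of the observations, each by a distance proportional to $\|t\|$. Inequality (2.5) turns these facts into a bound on the likelihood.

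Any other fixed ALD scale $\sigma>0$ replaces $L_n$ by $L_n/\sigma$ and changes only the constants. Our results concern fixed neighbourhoods. For shrinking neighbourhoods, under further assumptions, see Sriram and Ramamoorthi (2018).

## REFERENCES

Amewou-Atisso, M., Ghosal, S., Ghosh, J. K. and Ramamoorthi, R. V. (2003). Posterior consistency for semi-parametric regression problems. *Bernoulli* **9**, 291–312.

Gutenbrunner, C. and Jurečková, J. (1992). Regression rank scores and regression quantiles. *The Annals of Statistics* **20**, 305–330.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *The Annals of Statistics* **26**, 755–770.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* **46**, 33–50.

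Miller, J. W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. *Journal of Machine Learning Research* **22**; arXiv:1907.09611.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* **7**, 186–199.

Ramamoorthi, R. V., Sriram, K. and Martin, R. (2015). On posterior concentration in misspecified models. *Bayesian Analysis* **10**, 759–789.

Schwartz, L. (1965). On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* **4**, 10–26.

Sriram, K. (2015). A sandwich likelihood correction for Bayesian quantile regression based on the misspecified asymmetric Laplace density. arXiv:1502.06481.

Sriram, K. and Ramamoorthi, R. V. (2014). Posterior consistency in misspecified models for i.n.i.d response. arXiv:1408.6015.

Sriram, K. and Ramamoorthi, R. V. (2017). Correction to: "Posterior consistency of Bayesian quantile regression based on the misspecified asymmetric Laplace density". *Bayesian Analysis* **12**, 1217–1219.

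Sriram, K. and Ramamoorthi, R. V. (2018). On posterior concentration rates for Bayesian quantile regression based on the misspecified asymmetric Laplace likelihood. arXiv:1812.03652.

Sriram, K., Ramamoorthi, R. V. and Ghosh, P. (2011). Posterior consistency of Bayesian quantile regression under a mis-specified likelihood based on asymmetric Laplace density. Working Paper 340, Indian Institute of Management Bangalore.

Sriram, K., Ramamoorthi, R. V. and Ghosh, P. (2013). Posterior consistency of Bayesian quantile regression based on the misspecified asymmetric Laplace density. *Bayesian Analysis* **8**, 479–504.

Yu, K. and Moyeed, R. A. (2001). Bayesian quantile regression. *Statistics and Probability Letters* **54**, 437–447.
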